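\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof: }]}{\hfill\rule{2mm}{2mm}\end{trivlist}}

\def\N{{\mathbf N}}
\def\R{{\cal R}}
\def\p{{\mathbf p}}
\def\paths{{\cal P}}
\def\E{{\mathbb E}}
\def\Var{\operatorname{Var}}
\def\OPT{{\rm OPT}}

\begin{document}
\sloppy

\title{Selfish Stop-and-Wait Routing in Exponential FIFO Networks\\
Achieves Congestion plus Dilation on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In routing games on congestion $C$ and path length $D$, a formula such as $C_i+D_i$
stands in for the delivery time of player $i$. These games can be unstable, and their
equilibria can miss the coordinated optimum $C^*+D^*$ by a factor of order $\min(C^*,D^*)$.
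We let each of $N$ players minimize its actual mean delivery time instead. Every edge is a
FIFO queue with independent exponential transmission times, and every player keeps one packet
in the network, sending the next when the last is delivered. The graph, the edge speeds and
the strategy sets are arbitrary.
\begin{itemize}
\item
These {\em queue games} always have pure Nash equilibria, and greedy moves with a fixed
relative gain reach an approximate equilibrium in polynomially many steps. In every
equilibrium the delivery time, averaged over the players, is at most $\frac32(C^*+D^*)$.
With unit-speed edges it is at most $(1+o(1))(C^*+D^*)$ as $C^*+D^*$ grows, which is tight.
For the geometric mean of the delivery times the price of anarchy is at most $3$. This
improves to a tight $2+o(1)$ when one transmission is short compared with the optimal
delivery times.

\item
The {\em slowest} player can be much worse off, and we give two remedies. With unit-speed
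edges, splitting every edge into buckets with fixed entry delays gives a stable game in whose
equilibria every delivery time is $O((C^*+D^*)\log^3N)$. Without buckets, if all players send
the same large number of packets and return to equilibrium whenever one finishes, the expected
makespan is within $O(\log N)$ of the best coordinated stop-and-wait protocol.
\end{itemize}
\end{abstract}

\section{Introduction}

Packets whose paths have congestion $C$ and maximum length (dilation) $D$ need $\max(C,D)$
steps to be delivered, and $O(C+D)$ steps suffice~\cite{LMR94}. The best value $C^*+D^*$ over
all choices of paths is therefore the standard benchmark for routing. Busch and
Kannan~\cite{BK08} asked how close selfish players come to it. To represent the delivery time
of player $i$ they used $\max(C_i,D_i)$ or $C_i+D_i$, where $C_i$ is the largest congestion on
the player's path and $D_i$ is the path's length. Their max games have a price of anarchy as
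large as the path length. Their sum games may have no pure equilibrium. Their stable variant,
the sum-bucket game, approximates $C^*+D^*$ within about $\min(C^*,D^*)$, up to poly-log
factors.

One example from~\cite{BK08} shows that no function of $C_i$ and $D_i$ avoids this last loss.
Put $a^2$ players on one path with $a$ edges. Give each player an alternative path with $a$
edges that shares a single edge with the first, and spread the alternatives evenly, so that
$C^*+D^*=2a$. A player who switches changes neither $C_i$ nor $D_i$. So the routing with
congestion $a^2$ is an equilibrium.

Real packets would not be indifferent in this example. The $a^2$ packets cannot wait at all
$a$ edges at once, and a player who shares only one edge should meet about $a$ of them. This
suggests that the bad equilibria come from the cost formula, and raises the question of this
paper: {\em are equilibria stable and close to $C^*+D^*$ when players minimize their true
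delivery times?}

We answer it in the classical stochastic model of a packet network with flow control. Every
edge is a first-in-first-out (FIFO) queue with independent exponential transmission times.
Every player controls one packet at a time, and sends a new one when the previous one is
delivered ({\em stop-and-wait}). A player's cost $T_i$ is its long-run mean delivery time. We
call these {\em queue games}. In contrast to a congestion game, $T_i$ is not determined by the
congestions on the path of $i$. It can depend on every path in the network.

\subsection{Queue Games}

Every queue game has a pure Nash equilibrium, and every sequence of greedy moves reaches one.
Only polynomially many moves can improve the mover's cost by a factor $1+\epsilon$. As a
result, a $(1+\epsilon)$-equilibrium can be found in randomized polynomial time, when the
strategy sets are listed or consist of all paths.

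Our main result is that every equilibrium of every queue game satisfies
$$\frac1N\sum_iT_i\le\frac32\,(C^*+D^*).$$
If all edges have unit speed, then with $S=C^*+D^*$ it also satisfies
$$\frac1N\sum_iT_i\le C^*+D^*+O\bigl(\sqrt{S\log S}\bigr),$$
and there are equilibria with average $C^*+D^*-1$. The bounds do not involve the size of the
network or the number of players, and they need no tolls or priorities.

We also compare the players one by one. Let $T_i^*$ be the delivery times under any
coordinated stop-and-wait protocol, which may choose both the paths and the schedule. Then the
average of $T_i/T_i^*$ is at most $3$. It is at most $2+o(1)$ if a single transmission is short
compared with $T_i^*$, and $2$ is tight. The same bounds follow for the price of anarchy when
the social cost is the geometric mean of the delivery times.

The proof starts from a count. The mean queue lengths add up to at most $N$, so an average
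path of the optimal routing holds at most $C^*$ packets. However, a player who moves changes
all the queues, and removing a packet can make a queue {\em longer}, even one that the packet
never visits. We control this effect by writing the stationary distribution as a mixture over
a log-concave measure. A correlation inequality shows that removing one player increases the
delay of an edge by a factor of at most $3/2$. A variance inequality shows that the increase is
negligible on average over many players.

\subsection{The Slowest Player}

The bounds above concern averages, and this restriction is necessary: the slowest player can
have cost $\Omega((C^*+D^*)^2)$. We give two ways to control the maximum.

The first uses buckets, an idea taken from~\cite{BK08}. Our buckets are channels with fixed
entry delays, and the players choose among them freely. The construction assumes unit-speed
edges and depends only on $N$. The resulting game is stable, and every equilibrium has
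$$\max_iT_i=O\bigl((C^*+D^*)\log^3N\bigr).$$
The same bound holds for $C+D$. Thus the factor $\min(C^*,D^*)$ of~\cite{BK08} disappears.

The second leaves the network unchanged. Each player has $M$ packets and leaves when they are
delivered, after which the remaining players settle in a new equilibrium. For large $M$, the
expected makespan is then within $O(\log N)$ of the best coordinated stop-and-wait protocol.

\subsection{Related Work}

Games on maximum congestion were studied in~\cite{BM09}, and games on $C+D$
in~\cite{BK08,BKV12}. The poly-log bounds of the latter papers need one of the two criteria to
be small. Exponential player costs give a poly-log price of anarchy for $C$~\cite{KB10}, but
these are designed costs, not delays produced by queues.

For games on actual delays, the positive results that we know are restricted. With
deterministic FIFO queues and a single packet per player, best responses and the existence of
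equilibria are intractable~\cite{Ism17}, and a constant price of anarchy for the makespan is
known for one commodity on a chain of parallel links~\cite{SSS25}. The priority mechanism
of~\cite{KM15} works on general graphs, with a bound that grows with the path length. With
fixed traffic rates and M/M/1 delay functions, the price of anarchy is unbounded near
capacity~\cite{Rou03}. In general congestion games, even approximate pure equilibria are
PLS-hard to find~\cite{SV08}.

Our network is a closed multiclass queueing network. Its product form~\cite{BCMP75,Kel79}, the
formula for mean delays~\cite{RL80}, and the integral form of the normalizing
constant~\cite{MM82} are classical. We collect them in Lemma~\ref{lem:product}. Our potential
function is this normalizing constant. Games in which players choose their flow control, and
not their paths, were studied in such networks in~\cite{KL95}.

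The closest work concerns fluid limits. For fixed paths, window flow control leads to
proportional fairness, with queueing delays acting as prices~\cite{MW00}. Walton~\cite{Wal09}
proved this for the stochastic model used here, as the populations of finitely many fixed
routes tend to infinity. Selfish choice of routes in fluid or many-user models was studied
in~\cite{CB07,CD23,KMT07,KP09}. Our counting step is in the spirit of the duality arguments in
these works, and has the form of a smoothness argument~\cite{Rou15}. To our knowledge, the
stability and efficiency of selfish routing in the stochastic network itself, with finitely
many players and any topology, have not been established before.

\subsection*{Outline of Paper}
Section~\ref{sec:def} defines the model. Section~\ref{sec:queue} proves the stability of queue
games and bounds their price of anarchy. Section~\ref{sec:slow} treats the slowest player, and
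Section~\ref{sec:concl} lists open problems. The appendix contains the algorithm and the facts
on log-concave measures.

\section{Definitions}
\label{sec:def}

A {\em queue game} $\R=(\N,G,\paths)$ has players $\N=\{1,\ldots,N\}$, a graph $G=(V,E)$, and a
finite nonempty set $\paths_i$ of paths for each player $i$. A path has at least one edge and
repeats no edge. Edge $e$ has a mean transmission time $s_e>0$. Path $q$ has an additional mean
delay $\delta_q\ge0$, which accounts for propagation and acknowledgement. Its {\em length} is
$D_q=\delta_q+\sum_{e\in q}s_e$. The largest and smallest lengths in
$\paths=\bigcup_i\paths_i$ are $L$ and $d$.

A {\em routing} $\p=[p_1,\ldots,p_N]$ selects $p_i\in\paths_i$ for every $i$. We write
$\p_{-i}$ for the routing with player $i$ removed, and $(q;\p_{-i})$ for the routing in which
$i$ uses $q$. Let
$$C(\p)=\max_e\; s_e\cdot|\{i:e\in p_i\}|,\qquad D(\p)=\max_iD_{p_i}.$$
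Fix a routing $\p^*$ that minimizes $C+D$. Its values are $C^*$ and $D^*$, and $S=C^*+D^*$.
In a {\em unit network} all $s_e$ equal $1$. If also all $\delta_q$ are $0$, then $C$ and $D$
are exactly those of~\cite{BK08}.

Under routing $\p$, a packet of player $i$ first waits at its source for an exponential time
with mean $\delta_{p_i}$. It then passes through the edges of $p_i$. Each edge $e$ transmits its
packets one at a time in FIFO order, taking an exponential time with mean $s_e$ for each. All
these times are independent. When the packet is delivered, the next packet of $i$ is created.
The {\em player cost} $T_i(\p)$ is the long-run mean time from creation to delivery, so
$1/T_i(\p)$ is the player's throughput. We write $n_e$ for the number of packets at $e$ in the
stationary state, and $Q_e(\p)$ for its mean. Note that
\begin{equation}
\label{eq:count}
\sum_eQ_e(\p)\le N.
\end{equation}
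If some $\delta_q$ are zero, we define these quantities as limits from positive values. The
limits exist by Lemma~\ref{lem:product}.

A {\em greedy move} is a change of path that lowers the mover's cost. A routing is an
{\em $\alpha$-Nash-routing} if $T_i(\p)\le\alpha T_i(q;\p_{-i})$ for all $i$ and
$q\in\paths_i$, and a {\em Nash-routing} if this holds with $\alpha=1$. The {\em social cost} is
$SC(\p)=(\prod_iT_i(\p))^{1/N}$. The {\em price of anarchy} $PoA$ is the largest ratio
$SC(\p)/SC(\p')$ over Nash-routings $\p$ and arbitrary routings $\p'$.

To compare with protocols that also control the schedule, we use flows. A {\em flow} $f$ gives
a rate $f_{iq}\ge0$ to each player $i$ and path $q\in\paths_i$. Let
$$\lambda_i=\sum_qf_{iq},\quad c_{ie}=s_e\sum_{q\ni e}f_{iq},\quad
\rho_e=\sum_ic_{ie},\quad\rho=\max_e\rho_e,\quad\Lambda=\sum_{i,q}f_{iq}D_q.$$
The flow is {\em feasible} if $\rho\le1$ and $\sum_qf_{iq}D_q\le1$ for every $i$. In that case
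$\Lambda\le N$.

A {\em coordinated protocol} may choose a path in $\paths_i$ for each packet of $i$ and may
schedule the edges in any way. It keeps at most one packet of each player in the network, and
it does not know the random times in advance. Its expected delivery counts, divided by its
expected running time, form a feasible flow. Indeed, an exponential stage with mean $s$ runs
for an expected time of $s$ times its expected number of completions, and each edge and each
player runs one stage at a time. In particular, the rates $f_{ip'_i}=1/T_i(\p')$ are feasible
for every routing $\p'$.

\section{Queue Games}
\label{sec:queue}

We first describe the stationary state. For $x\in[0,\infty)^E$ let
$$\ell_q(x)=\delta_q+\sum_{e\in q}s_ex_e,\qquad
F_\p(x)=\exp\Bigl(-\sum_ex_e\Bigr)\prod_i\ell_{p_i}(x),\qquad
Z(\p)=\int F_\p(x)\,dx.$$
Let $\mu_\p$ be the probability measure with density $F_\p/Z(\p)$. Its density is log-concave,
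because each $\ell_q$ is affine.

Consider the following experiment. Draw $x$ from $\mu_\p$. Then place each packet $i$
independently, at edge $e\in p_i$ with probability $s_ex_e/\ell_{p_i}(x)$, and at its source
otherwise. We write $\E_\p$ for expectation in this experiment. The next lemma is classical,
and we include its short proof.

\begin{lemma}
\label{lem:product}
The experiment produces the stationary placement of the packets. Given the placement, the
$x_e$ are independent Gamma variables with mean and variance $n_e+1$. In particular
$\E_\p[x_e]=1+Q_e(\p)$. Moreover,
\begin{equation}
\label{eq:cost}
T_i(q;\p_{-i})=\frac{Z(q;\p_{-i})}{Z(\p_{-i})}=\E_{\p_{-i}}[\ell_q]
=D_q+\sum_{e\in q}s_eQ_e(\p_{-i}).
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that all $\delta_q>0$. Treat the source of $i$ as a private queue
with mean service time $\delta_{p_i}$. A state lists the packets of each queue in order. Let
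its weight be the product, over the packets, of the mean service time of the packet's queue.

Take a state of weight $w$ and a nonempty queue with mean $s$. The probability flow out of the
state through this queue is $w/s$. Exactly one transition enters the state by an arrival at
this queue. It starts from the state in which the queue's last packet is at the head of its
previous queue, whose mean we call $s'$. Its flow is $(ws'/s)/s'=w/s$. Hence the weights are
stationary. They are positive, and every state leads to the state with all packets at their
sources, so the chain is irreducible.

A placement corresponds to $\prod_en_e!$ states, and $n!=\int_0^\infty x^n\exp(-x)\,dx$. So
expanding the product in $F_\p$ gives one term per placement, whose integral is the total
weight of that placement. The term is proportional to $\prod_ex_e^{n_e}\exp(-x_e)$. This proves
the first two claims.

Packet $i$ is at its source with probability $\delta_{p_i}Z(\p_{-i})/Z(\p)$, and leaves it at
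rate $1/\delta_{p_i}$. So its throughput is $Z(\p_{-i})/Z(\p)$. This is the first equality in
(\ref{eq:cost}), and the others follow from the definitions.
\end{proof}

\subsection{Existence of Nash-routings in Queue Games}
\label{sec:exist}

\begin{theorem}[Stability of queue games]
\label{thm:stable}
In every queue game, every sequence of greedy moves is finite, so a Nash-routing exists. For
every $\epsilon>0$, at most $N\ln(NL/d)/\ln(1+\epsilon)$ moves of the sequence improve the
mover's cost by a factor of $1+\epsilon$ or more.
\end{theorem}

\begin{proof}
By (\ref{eq:cost}), $Z(\p)=T_i(\p)Z(\p_{-i})$, and the second factor does not depend on $p_i$.
So a move changes $Z$ and the mover's cost by the same factor. By (\ref{eq:count}) and
(\ref{eq:cost}), every cost in a game with at most $N$ players lies in $[d,NL]$. Adding the
players one at a time gives $d^N\le Z(\p)\le(NL)^N$. Both claims follow.
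\end{proof}

Since log-concave measures can be sampled efficiently, this gives an algorithm. The proof is
in the appendix.

\begin{corollary}
\label{cor:alg}
Suppose that each $\paths_i$ is listed explicitly, or consists of all paths between two nodes
with a common value of $\delta_q$. Then a randomized algorithm finds a
$(1+\epsilon)$-Nash-routing with high probability, in time polynomial in the input size and
$1/\epsilon$.
\end{corollary}

\subsection{Price of Anarchy in Queue Games}
\label{sec:poa}

Fix a routing $\p$, which need not be a Nash-routing. We abbreviate $\E=\E_\p$,
$\E_{-i}=\E_{\p_{-i}}$, $\ell_i=\ell_{p_i}$, $T_i=T_i(\p)$ and $Q_e=Q_e(\p)$. By
(\ref{eq:cost}), a deviating player $i$ faces the queues $Q_e(\p_{-i})$. These differ from
player to player, so we cannot yet use (\ref{eq:count}). We compare them with $Q_e$ through the
following facts, which are proved in the appendix.

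\begin{lemma}
\label{lem:lc}
Let $X$ and $Y$ be nonconstant affine functions of $x$ with nonnegative coefficients. Under the
measure of any routing, of any set of players:
\begin{itemize}
\item[(a)] $\E[X^2]\le2\,\E[X]^2$;
\item[(b)] $\Pr[X\le t\,\E[X]]\le t$ for every $t>0$;
\item[(c)] $\E[XY]\ge\frac23\,\E[X]\,\E[Y]$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:remove}
For every player $i$ and edge $e$, $\;1+Q_e(\p_{-i})\le\frac32(1+Q_e)$.
\end{lemma}

\begin{proof}
The density of $\mu_\p$ with respect to $\mu_{\p_{-i}}$ is $\ell_i/\E_{-i}[\ell_i]$. So
Lemma~\ref{lem:lc}(c) gives
$\E[x_e]=\E_{-i}[x_e\ell_i]/\E_{-i}[\ell_i]\ge\frac23\E_{-i}[x_e]$.
\end{proof}

\begin{lemma}
\label{lem:dev}
For every flow $f$, $\;\sum_{i,q}f_{iq}T_i(q;\p_{-i})\le\frac32(\Lambda+\rho N)$.
\end{lemma}

\begin{proof}
By (\ref{eq:cost}) and Lemma~\ref{lem:remove},
\begin{equation}
\label{eq:dev}
T_i(q;\p_{-i})\le\frac32\Bigl(D_q+\sum_{e\in q}s_eQ_e\Bigr).
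\end{equation}
Summing with weights $f_{iq}$ gives the bound $\frac32(\Lambda+\sum_e\rho_eQ_e)$. Now apply
(\ref{eq:count}).
\end{proof}

To remove the factor $3/2$, we show that few players can have a large effect on any one edge.
The reason is that functions of different $\ell_i$ satisfy the variance bound that would hold
if they were independent.

\begin{lemma}
\label{lem:var}
Let $g_i=b_i/(\ell_i+t_i)$, with constants $b_i\ge0$ and $t_i>0$. Then, under $\mu_\p$,
$$\Var\Bigl[\sum_ig_i\Bigr]\le\sum_i\E[g_i^2].$$
\end{lemma}

\begin{proof}
We use the Brascamp--Lieb inequality~\cite{BL76,BoL00}. If a probability density on an open
convex set is proportional to $\exp(-U)$, where $U$ is smooth with positive definite Hessian
$H$, then every smooth bounded $g$ satisfies
$\Var[g]\le\E[\nabla g^{T}H^{-1}\nabla g]$.

Apply it on the open orthant to $U=-\ln F_\p+\epsilon|x|^2/2$ and $g=\sum_ig_i$. With
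$u_i=\nabla\ell_i/\ell_i$ we have $H=\sum_iu_iu_i^T+\epsilon I$. Also
$\nabla g=-\sum_i\beta_iu_i$, where $\beta_i=g_i\ell_i/(\ell_i+t_i)\in[0,g_i]$. For every
vector $y$, the Cauchy--Schwarz inequality gives
$(\nabla g\cdot y)^2\le(\sum_i\beta_i^2)\,y^THy$. Taking $y=H^{-1}\nabla g$ yields
$\nabla g^TH^{-1}\nabla g\le\sum_ig_i^2$. Finally let $\epsilon\to0$, which is allowed because
the $g_i$ are bounded.
\end{proof}

For $0<\eta\le1$ let $\phi(\eta)=6\sqrt{\eta\,(1+\ln(1/\eta))}$. This tends to $0$ with $\eta$.

\begin{lemma}
\label{lem:sharp}
Let $f$ be a feasible flow with $c_{ie}\le\eta$ for all $i$ and $e$, where $0<\eta\le1$. Then
$$\sum_{i,q}f_{iq}T_i(q;\p_{-i})\le\Lambda+\rho N+\phi(\eta)N.$$
\end{lemma}

\begin{proof}
By (\ref{eq:cost}), the left side equals $\Lambda+\sum_e\sum_ic_{ie}Q_e(\p_{-i})$. Put
$\kappa=1+\ln(1/\eta)$.

Let $w_i=T_i/\ell_i$. This is the density of $\mu_{\p_{-i}}$ with respect to $\mu_\p$, so
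$\E[w_i]=1$. Its variance can be infinite, so we truncate it. Write $w_i=g_i+w_ih_i$, where
$$g_i=\frac{w_i}{1+\eta w_i}=\frac{T_i}{\ell_i+\eta T_i},\qquad
h_i=\frac{\eta w_i}{1+\eta w_i}.$$
Since $T_i=\E_{-i}[\ell_i]$, Lemma~\ref{lem:lc}(b) gives $\Pr_{-i}[w_i>t]\le1/t$ for all
$t>0$. As $g_i\le\min(w_i,1/\eta)$, we obtain
\begin{equation}
\label{eq:gh}
\E[g_i^2]\le\E_{-i}[\min(w_i,1/\eta)]\le\kappa,\qquad
\E_{-i}[h_i^2]\le\int_0^12u\cdot\frac{\eta(1-u)}{u}\,du=\eta.
\end{equation}

Given $x$, the packets other than $i$ are placed in the same way in the experiments for $\p$
and for $\p_{-i}$. Counting packet $i$ can only increase $n_e$. Since $w_i(1-h_i)=g_i$, this
gives $\E_{-i}[n_e(1-h_i)]\le\E[n_eg_i]$. Next, Lemmas~\ref{lem:product}, \ref{lem:lc}(a)
and~\ref{lem:remove} give
$$\E_{-i}[n_e^2]\le\E_{-i}[x_e^2]\le2\,\E_{-i}[x_e]^2\le\tfrac92(1+Q_e)^2.$$
Bounding $\E_{-i}[n_eh_i]$ by Cauchy--Schwarz and (\ref{eq:gh}), we get
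\begin{equation}
\label{eq:one}
Q_e(\p_{-i})\le\E[n_eg_i]+3\sqrt{\eta/2}\,(1+Q_e).
\end{equation}

Let $Y_e=\sum_ic_{ie}g_i$. Then $\E[Y_e]\le\rho_e$. By Lemma~\ref{lem:var} and (\ref{eq:gh}),
$\Var[Y_e]\le\kappa\sum_ic_{ie}^2\le\kappa\eta\rho_e$. By Lemmas~\ref{lem:product}
and~\ref{lem:lc}(a),
$$\Var[n_e]=\Var[x_e]-(1+Q_e)\le Q_e(1+Q_e).$$
Multiply (\ref{eq:one}) by $c_{ie}$, sum over $i$, and bound the covariance of $n_e$ and $Y_e$
by the product of their standard deviations:
$$\sum_ic_{ie}Q_e(\p_{-i})\le\rho_eQ_e+\sqrt{\kappa\eta}\,\sqrt{Q_e}\,\sqrt{\rho_e(1+Q_e)}
+3\sqrt{\eta/2}\;\rho_e(1+Q_e).$$
We have $\sum_eQ_e\le N$ and $\sum_e\rho_e(1+Q_e)\le\Lambda+\rho N\le2N$. Summing over $e$, with
Cauchy--Schwarz on the middle term, gives at most
$\rho N+N\sqrt{2\kappa\eta}+3N\sqrt{2\eta}$. This is at most $\rho N+\phi(\eta)N$, because
$\kappa\ge1$ and $4\sqrt2<6$.
\end{proof}

\begin{theorem}[Price of anarchy in queue games]
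\label{thm:poa}
Let $\p$ be a Nash-routing of any queue game, and let $S=C^*+D^*$.
\begin{itemize}
\item[(a)] The average cost $\frac1N\sum_iT_i(\p)$ is at most $\frac32S$. In a unit network it
is also at most $S+6\sqrt{S(1+\ln S)}$.
\item[(b)] For every feasible flow, $\frac1N\sum_i\lambda_iT_i(\p)\le3$. If all
$c_{ie}\le\eta\le1$, this average is also at most $2+\phi(\eta)$.
\item[(c)] $PoA\le3$. If a routing $\p'$ of minimum social cost has $s_e\le\eta\,T_i(\p')$ for
all $i$ and $e\in p'_i$, where $\eta\le1$, then $PoA\le2+\phi(\eta)$.
\end{itemize}
\end{theorem}

\begin{proof}
In a Nash-routing, $\sum_i\lambda_iT_i(\p)\le\sum_{i,q}f_{iq}T_i(q;\p_{-i})$ for every flow.
For a feasible flow $\Lambda+\rho N\le2N$, so Lemmas~\ref{lem:dev} and~\ref{lem:sharp} give (b).

For (a), send rate $1/S$ on each path $p_i^*$. This flow is feasible, and
$\Lambda+\rho N\le ND^*/S+NC^*/S=N$. Apply the same lemmas, with $\eta=1/S$ in a unit network.

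For (c), apply (b) to the rates $f_{ip'_i}=1/T_i(\p')$. The geometric mean of the ratios
$T_i(\p)/T_i(\p')$ is at most their arithmetic mean.
\end{proof}

Lemmas~\ref{lem:dev} and~\ref{lem:sharp} hold for every routing. Hence the bounds apply to
$\alpha$-Nash-routings after multiplication by $\alpha$. For the same reason, (a) and (b) hold
in expectation for mixed and coarse correlated equilibria.

The players do not even have to evaluate their deviations exactly. It is enough that they see
the current mean queue lengths.

\begin{corollary}
Let the players move one at a time, and let player $i$ switch to a path $q$ only if
$D_q+\sum_{e\in q}s_eQ_e(\p)<T_i(\p)/2$, where $\p$ is the current routing. After at most
$N\ln(NL/d)/\ln(4/3)$ moves no such switch remains, and then the average cost is at most
$2(C^*+D^*)$.
\end{corollary}

\begin{proof}
By (\ref{eq:dev}) each move gains a factor of at least $4/3$, so Theorem~\ref{thm:stable}
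bounds the number of moves. At the end $T_i\le2(D^*+\sum_{e\in p_i^*}s_eQ_e)$ for every $i$.
Sum over $i$ and use (\ref{eq:count}).
\end{proof}

One family of games shows that the leading terms $S$ and $2$ in Theorem~\ref{thm:poa} are
tight. Take a unit network with zero delays and $N=2c$ players. Every player may use a common
path with two edges $e_1,e_2$. Each player also has a long path, made of $h=c+1$ private edges
and one shared edge. The shared edge is $e_1$ for half of the players and $e_2$ for the rest.

Let all players use the common path. By (\ref{eq:cost}) each has cost $2c+1$. A deviation costs
$(c+2)+(2c-1)/2$, by the symmetry of the measure in $e_1$ and $e_2$. This is larger, so we have
a Nash-routing. It has $C+D=2c+2$, and every other routing has $C\ge c$ and $D=c+2$. Thus the
average cost is exactly $S-1$.

Now let all players use their long paths. Each has cost $z_c/z_{c-1}$, where
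$z_k=\int_0^\infty(h+x)^k\exp(-x)\,dx=h^k+kz_{k-1}$. Here
$$\frac{z_{c-1}}{h^{c-1}}=\sum_{j=0}^{c-1}\;\prod_{l=1}^{j}\frac{c-l}{c+1}=\Omega(\sqrt c),$$
because each term with $j(j+3)\le c+1$ is at least $1/2$. So each cost is
$c+h^c/z_{c-1}=c+O(\sqrt c)$. The ratio between the two routings tends to $2$, while
$\eta\le1/c$ for the rates of the second routing.

\section{The Slowest Player}
\label{sec:slow}

\subsection{A Queue Game with a Slow Player}

Theorem~\ref{thm:poa}(a) fails for the maximum cost. In a unit network with zero delays, take a
path with $a\ge2$ edges. On each edge put $a$ players whose only path is that edge. One further
player chooses between the whole path and a private path with $a^2$ edges. By (\ref{eq:cost})
its two costs are $a+a^2$ and $a^2$. So the only Nash-routing has $\max_iT_i=D=a^2$, although
$C^*+D^*\le2a+1$.

\subsection{Queue-bucket Games}

Consider a unit network with $N\ge2$ players. Let
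$$r=\lfloor\lg N\rfloor+1,\qquad K=r\lceil\lg(3rN)\rceil+r+1=O(\log^2N),\qquad
\theta_k=(1+1/r)^k.$$
Split every edge into $K$ FIFO channels, numbered $0,\ldots,K-1$, each with mean transmission
time $K$. The total capacity of the edge is unchanged. In the {\em queue-bucket game}, player
$i$ chooses a path $q\in\paths_i$ and a bucket $k$. Its packets use channel $k$ on every edge
of $q$, after a delay at the source with mean $K(\theta_k+\delta_q)$. The cost is the mean
delivery time, including this delay. The quantities $C$, $D$ and $S$ still refer to the
original network.

The entry delays keep the fast players out of the high buckets, which therefore stay nearly
empty for the slow players.

\begin{theorem}[Stability and price of anarchy of queue-bucket games]
\label{thm:bucket}
In the queue-bucket game of any unit network, greedy moves converge to a Nash-routing. Every
Nash-routing satisfies
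$$\max(C,D)\le\max_iT_i\le19\,rK\,(C^*+D^*)=O\bigl((C^*+D^*)\log^3N\bigr).$$
\end{theorem}

\begin{proof}
The game is a queue game on the graph of channels, so Theorem~\ref{thm:stable} applies. The
players who use an edge have total throughput at most $1$, and $T_i\ge D_{p_i}$. This gives the
first inequality.

For the second, write $\tau_i=T_i/K$. If $S>N$, consider a deviation to $p_i^*$ in bucket $0$.
By (\ref{eq:count}) and (\ref{eq:cost}) it gives $\tau_i\le1+D^*+(N-1)\le2S$. So assume
$S\le N$.

Let $k_0$ be the least $k$ with $\theta_k\ge3rS$. Since $2\le(1+1/r)^r<3$, we have
$k_0+r\le K-1$ and $\theta_{k_0+r}\le18rS$. Let $N_k$ be the number of players in bucket $k$.
We claim that $N_{k+1}\le N_k/2$ for $k_0\le k<k_0+r$.

Let $y_i$ be the sum of the mean queue lengths of channel $k$ along $p_i^*$. The channels with
number $k$ hold at most $N_k$ packets, so $\sum_iy_i\le C^*N_k$. By (\ref{eq:dev}), a deviation
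to $p_i^*$ in bucket $k$ shows that
$$\tau_i\le\theta_k+\tfrac32(D^*+y_i).$$
Here $\theta_k$ is not multiplied by $3/2$, because Lemma~\ref{lem:remove} is applied only to
the edge terms of (\ref{eq:cost}). A player in bucket $k+1$ has
$\tau_i\ge\theta_{k+1}=\theta_k+\theta_k/r\ge\theta_k+3S$. Hence it has $y_i\ge2S-D^*\ge2C^*$.
So $2C^*N_{k+1}\le C^*N_k$, which proves the claim.

Since $2^r>N$, bucket $k_0+r$ is empty. A deviation to $p_i^*$ in this bucket shows that
$\tau_i\le\theta_{k_0+r}+D^*\le19rS$ for every player.
\end{proof}

\subsection{Finite Transfers}

We return to an arbitrary network without buckets, and assume that all $\delta_q>0$. Each player
has $M$ packets and leaves after the last one is delivered. At the start, and after each
departure, the remaining players adopt any Nash-routing of the queue game among themselves.
Packets in transit then restart from their sources. The players are thus myopic: they optimize
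their current mean delivery times.

Let $\OPT_M$ be the infimum of the expected makespan over all coordinated protocols, and let
$H_N=\sum_{j=1}^N1/j$.

\begin{theorem}[Makespan of finite transfers]
\label{thm:make}
The expected makespan of this process is at most
$$H_N\cdot\min\Bigl(\tfrac32M(C^*+D^*),\;3\,\OPT_M\Bigr)+c_\R,$$
where $c_\R$ depends on the game but not on $M$.
\end{theorem}

\begin{proof}
Let $B=\min(\frac32S,\,3\,\OPT_M/M)$. A coordinated protocol with expected makespan $t$ gives a
feasible flow with $\lambda_i=M/t$ for all $i$. Both this flow and $\p^*$ can be restricted to
any subset of the players. So, by Theorem~\ref{thm:poa}, every Nash-routing of $j$ remaining
players has average cost at most $B$. By Cauchy--Schwarz, its total throughput
$\lambda=\sum_i1/T_i$ is at least $j/B$.

Let $t_j$ be the length of the phase with $j$ players, and let $V_j$ be the number of deliveries
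in it. During the phase the network is a finite irreducible Markov chain $\sigma_t$. Its Poisson
equation has a solution $\psi$, so the number of deliveries up to time $t$, minus $\lambda t$,
plus $\psi(\sigma_t)$, is a martingale. Only finitely many chains can occur. Optional stopping
therefore gives
$$\E[t_j]\le\frac Bj\,\bigl(\E[V_j]+c'\bigr),$$
with $c'$ independent of $M$.

The last $j$ players have $jM$ packets in total, so $W_j=V_1+\cdots+V_j\le jM$. Summation by
parts gives
$$\sum_{j=1}^N\frac{V_j}j=\frac{W_N}N+\sum_{j=1}^{N-1}\frac{W_j}{j(j+1)}\le MH_N.$$
Hence $\sum_j\E[t_j]\le BMH_N+\frac32Sc'H_N$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

In exponential FIFO networks with stop-and-wait players, selfish routing is stable, converges
quickly to approximate equilibria, and meets the benchmark $C^*+D^*$ on average up to a small
constant. In this model the instability of sum games does not occur, and the average delivery
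time shows no loss of $\min(C^*,D^*)$. Buckets in unit networks, or repeated equilibration
during long transfers, protect the slowest player at a poly-log cost.

Several questions remain. For the geometric mean, the worst price of anarchy over all games lies
between $2$ and $3$, and we have not determined it. We have not shown that the logarithmic
factors of Section~\ref{sec:slow} are needed. A source with several packets in flight is covered
if each of them acts as a separate player, but not if they must all use one path. Finally, the
proofs rely on the product form, so they do not cover FIFO edges with deterministic transmission
times.

\appendix

\section{Additional Proofs of Section \ref{sec:exist}}

\paragraph{Proof of Corollary~\ref{cor:alg}:}
Let $\epsilon\le1$ and $m=|E|$. We use the following consequence of~\cite{LV06,LV07}. Suppose
that a log-concave density on $\mathbb R^m$ can be evaluated up to a constant factor, has
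covariance matrix at least $I$, and has $\E[|x|^2]\le R^2$. Suppose that we know a point, at
distance at least $1$ from the boundary of the support, where the density is at least $\beta$
times its maximum. Then we can sample within total variation distance $\xi$, in time polynomial
in $m$, $R$, $\log(1/\beta)$ and $1/\xi$.

These conditions hold for $\mu_{\p_{-i}}$. Given the placement, the coordinates are independent
with variance at least $1$, so the covariance matrix is at least $I$. By (\ref{eq:count}) and
Lemma~\ref{lem:lc}(a), $\E[|x|^2]\le2(m+N)^2$. Since $\ell_q(x)\le D_q\max(1,\|x\|_\infty)$, the
all-ones point works with $\beta=\exp(-m)N^{-N}$.

By Lemma~\ref{lem:lc}(a), the standard deviation of $x_e$ is at most its mean. So a median of
sample means estimates each $\E_{\p_{-i}}[x_e]$ within a factor $1\pm\epsilon/10$, with any
inverse polynomial failure probability. By (\ref{eq:cost}), this estimates the costs of all
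paths of player $i$ within the same factor. The best estimated path is found by enumeration or
by a shortest path computation.

Move a player if its estimated gain exceeds a factor $1+\epsilon/2$. The true gain is then at
least a factor $1+\epsilon/5$, so Theorem~\ref{thm:stable} bounds the number of moves by a
polynomial. When no player moves, every true gain is at most
$(1+\epsilon/2)(1+\epsilon/10)/(1-\epsilon/10)\le1+\epsilon$.
\hfill\rule{2mm}{2mm}

\section{Additional Proofs of Section \ref{sec:poa}}

\paragraph{Proof of Lemma~\ref{lem:lc}:}
Parts (a) and (b) are standard. The function $\Psi(y)=-\ln\Pr[X>y]$ is convex by Pr\'ekopa's
theorem~\cite{Pre73}, and $\Psi(0)=0$. So $\Psi(u+v)\ge\Psi(u)+\Psi(v)$ for $u,v\ge0$, and
$$\tfrac12\E[X^2]=\int_0^\infty\!\!\int_0^\infty\Pr[X>u+v]\,du\,dv\le\E[X]^2.$$
The variable $\Psi(X)$ is exponential with mean $1$, so Jensen's inequality gives
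$\Psi(\E[X])\le1$. For $t\le1$, convexity then gives $\Psi(t\,\E[X])\le t$. Hence
$\Pr[X\le t\,\E[X]]\le1-\exp(-t)\le t$. For $t>1$ there is nothing to prove.

For (c), first let $z$ have a log-concave density $\nu$ on $[-1,1]$, with mean $b$. We claim that
\begin{equation}
\label{eq:dim1}
3\,\E[z^2]\le1+2b^2.
\end{equation}
Choose $\gamma$ so that the density $\nu_\gamma\propto\exp(\gamma z)$ on $[-1,1]$ also has mean
$b$. The ratio $\nu/\nu_\gamma$ is log-concave. So, unless the densities agree almost everywhere,
the set where $\nu>\nu_\gamma$ is an interval, with endpoints $z_1$ and $z_2$. Then
$\int(z-z_1)(z-z_2)(\nu-\nu_\gamma)\,dz\le0$, so the second moment of $\nu$ is at most that of
$\nu_\gamma$.

It remains to check (\ref{eq:dim1}) for $\nu_\gamma$. For $\gamma=0$ it is an equality, and by
symmetry we may assume $\gamma>0$. Direct integration and the partial fraction expansion of
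$\coth$ give
$$b=\coth\gamma-\frac1\gamma=\sum_{k\ge1}\frac{2\gamma}{\gamma^2+k^2\pi^2},\qquad
\E[z^2]=1-\frac{2b}\gamma,\qquad\Var[z]=\frac{db}{d\gamma}.$$
The series shows that $b/\gamma$ is decreasing, so $db/d\gamma\le b/\gamma$. This says
$\E[z^2]-b^2\le(1-\E[z^2])/2$, which is (\ref{eq:dim1}).

Inequality (\ref{eq:dim1}) is (c) for the pair $1+z$, $1-z$. For two equal functions, (c)
follows from Jensen's inequality. Every nonnegative affine function on $[-1,1]$ is a nonnegative
combination of $1+z$ and $1-z$. By bilinearity, (c) holds for all nonnegative affine functions
under every log-concave density on a segment.

We reduce the general case to this one with the localization lemma of Lov\'asz and
Simonovits~\cite{LS93}. It states that if $g_1$ and $g_2$ are continuous integrable functions on
$\mathbb R^m$ with positive integrals, then there are points $u,v$ and an affine function
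$\omega:[0,1]\to[0,\infty)$ such that
$$\int_0^1\omega(t)^{m-1}g_j\bigl((1-t)u+tv\bigr)\,dt>0\qquad(j=1,2).$$
Let $F$ be the density of the routing multiplied by $\prod_ex_e^\epsilon$, normalized, and
extended by zero outside the orthant. It is continuous and log-concave on $\mathbb R^m$, where
$m=|E|$. It suffices to prove (c) for $F$ and let $\epsilon\to0$.

Suppose that (c) fails for $F$. Choose $a$ with $0<a<\E[X]$ and $\E[XY]<\frac23a\,\E[Y]$. Apply
the localization lemma to $g_1=(X-a)F$ and $g_2=(\frac23aY-XY)F$. The weight
$\omega(t)^{m-1}F((1-t)u+tv)$ normalizes to a log-concave density $\nu$ on a subinterval of
$[0,1]$, on which $X$ and $Y$ are affine and nonnegative. It satisfies $\E_\nu[X]>a$ and
$$\E_\nu[XY]<\tfrac23a\,\E_\nu[Y]\le\tfrac23\E_\nu[X]\,\E_\nu[Y].$$
This contradicts the case of a segment.
\hfill\rule{2mm}{2mm}

\end{document}
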